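# Attainable accuracy of Kemeny edge centralities in an undirected graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A more stable expression for the Kemeny-based centrality of a cut-edge was given in [Bini, Kirkland, Latouche, Meini 2024]. We determine how far such an improvement can go, for connected graphs with positive weights, in the standard $(1+\delta)$ model of arithmetic with precision $\varepsilon$. The edges whose centrality can be computed accurately for all weights are characterized by an excluded Wheatstone configuration. For any other edge, no algorithm is always correct to within a constant factor. The componentwise condition number of the centrality is at most 6 for cut-edges, and 6 is optimal. For general edges, its maximum over unweighted graphs with $m$ edges has order $\sqrt m$. For weights within a factor 3 of each other, the optimal worst-case relative error is $\varepsilon\sqrt m$ up to logarithmic factors, as long as this error is small.

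## 1 Introduction

Consider a connected undirected graph $G$ with $n$ vertices, $m$ edges and positive weights, and let $\kappa(G)$ be Kemeny's constant of its random walk. Given an edge $e=\{p,q\}$ with $p\neq q$, form $\widehat G$ by deleting $e$ and adding its weight to a loop at $p$ and to a loop at $q$. If $e$ is a cut-edge, then $\widehat G$ has two components $\widehat G_1\ni p$ and $\widehat G_2\ni q$. The centrality of $e$ is

$$
c(e)=\begin{cases}\kappa(G)-\kappa(\widehat G_1)-\kappa(\widehat G_2)&\text{for a cut-edge,}\\ \kappa(\widehat G)-\kappa(G)&\text{otherwise.}\end{cases}\tag{1}
$$

This measure is due to Altafini et al. [1], who treated cut-edges by a regularization that suffers from cancellation. Bini, Kirkland, Latouche and Meini [3] replaced the regularization by the first line of (1), and gained many digits in experiments. Later, Bini, Meini and Poloni [4] proposed a related measure $\mu(e)$, a derivative of Kemeny's constant, which needs no regularization for any edge.

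These papers raise the question of whether some formula evaluates the centrality of every edge to high relative accuracy. We show that, in the standard model of rounded arithmetic, none does. We also identify the edges responsible and measure the loss.

For cut-edges the answer is positive. Formula (1) can still lose all its digits, but the componentwise condition number of $c(e)$ is at most 6, and this constant is optimal. All the cut-edge centralities can be computed accurately with $O(n^3)$ operations in total.

Our main result is a dichotomy. We define a class of *Wheatstone edges* by the existence of certain disjoint subgraphs. Outside this class, $c(e)$ can be computed with a relative error bounded independently of the weights. Inside it, every algorithm is wrong by an arbitrarily large factor for some weights and rounding errors, even if the weights are given exactly. The same holds for $\mu(e)$. The class is large: it includes every edge of any block that contains a $3\times4$ grid.

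This obstruction uses weights of very different sizes, so we then consider moderate weights. For unweighted graphs, the condition number is at most $4+\sqrt{8\pi m}$. For large $m$ it can exceed $\sqrt m/13$, even in planar graphs of maximum degree 3. For weights within a factor 3 of each other, every algorithm has worst-case error $\Omega(\min\{1,\varepsilon\sqrt m\})$. We give an algorithm that matches this up to logarithmic factors when the error is small. On cut-edges it loses only the logarithmic factors.

We know of no earlier result of this kind for these centralities. The condition number in [6] concerns $\kappa$ itself. The entrywise bounds in [13] concern stationary probabilities, whereas $c(e)$ depends on differences of hitting probabilities. Impossibility theorems for accurate polynomial evaluation are due to Demmel, Dumitriu and Holtz [8]. The role of the Wheatstone bridge in reversing the sign of a current goes back to Duffin [9].

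Section 2 collects the expressions for $c(e)$ and describes the arithmetic. Section 3 treats cut-edges, and Section 4 proves the dichotomy. Section 5 deals with moderate weights, and Section 6 concludes.

## 2 Preliminaries

Loops are allowed, multiple edges are not, and $a_f>0$ is the weight of the edge $f$. Let $A$ be the adjacency matrix, and set

$$
d=A\mathbf 1,\qquad D=\operatorname{diag}(d),\qquad L=D-A,\qquad W=\mathbf 1^\top d,\qquad \omega=W/a_{\min},
$$

where $a_{\min}$ is the least weight of an edge that is not a loop. Then $\omega\ge n$, and $\omega\le 2m$ for an unweighted graph.

For a vector $v$ and an arbitrarily oriented edge $f=\{i,j\}$, put $\nabla_fv=v_i-v_j$ and $\langle v\rangle_f=(v_i+v_j)/2$. Products of vectors are entrywise. Define $\mathcal E(v)=v^\top Lv=\sum_fa_f(\nabla_fv)^2$ and

$$
S(v)=\min_t\sum_id_i(v_i-t)^2=v^\top Dv-\frac{(d^\top v)^2}{W}=\frac1W\sum_{i<j}d_id_j(v_i-v_j)^2.\tag{2}
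$$

Since $(v_i-v_j)^2\le2(v_i-t)^2+2(v_j-t)^2$, we have $\mathcal E(v)\le2S(v)$.

Two nonnegative arrays are *$\theta$-close* if each is entrywise at most $\theta$ times the other. The componentwise condition number of a positive function $F$ of the weights is

$$
\operatorname{cond}F=\sum_f\left|\frac{\partial\log F}{\partial\log a_f}\right|.
$$

### 2.1 Expressions for the centrality

Delete one row and the corresponding column of $L$, invert, and pad with zeros. The result $\Gamma$ is the inverse *grounded* at that vertex. It satisfies $\Gamma\ge0$ and $L\Gamma L=L$.

Kemeny's constant is the trace of the pseudo-inverse of $D^{-1/2}LD^{-1/2}$. This pseudo-inverse equals $\Pi D^{1/2}\Gamma D^{1/2}\Pi$, where $\Pi$ projects onto the orthogonal complement of $D^{1/2}\mathbf 1$. Hence

$$
\kappa(G)=\operatorname{trace}(D\Gamma)-d^\top\Gamma d/W.\tag{3}
$$

If $e$ is a cut-edge, let $d^{(1)},d^{(2)}$ be the restrictions of $d$ to its two sides. Let $\Gamma_1,\Gamma_2$ be the inverses for $\widehat G_1,\widehat G_2$, grounded at $p$ and $q$. Set $W_l=\mathbf 1^\top d^{(l)}$ and $Q_l=d^{(l)\top}\Gamma_ld^{(l)}$.

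If $e$ is not a cut-edge, let $h$ be the potential with $h_p=1$, $h_q=0$, and $(Lh)_i=0$ elsewhere. Then $0\le h\le1$. Write $S=S(h)$, and let $C$ be the effective conductance between $p$ and $q$ in $G-e$, so that $\mathcal E(h)=a_e+C$.

The next identities are variants of known ones. See [2, 5] for the first, and [1, 4] for the second.

**Proposition 1.** *If $e$ is a cut-edge, then*

$$
c(e)=\frac1W\left(\frac{W_1W_2}{a_e}+\frac{W_2}{W_1}Q_1+\frac{W_1}{W_2}Q_2\right).\tag{4}
$$

*Otherwise,*

$$
c(e)=\nu S,\qquad \nu=\frac{a_e}{C(a_e+C)}.\tag{5}
$$

*Proof.* The graphs $G$ and $\widehat G$ have the same degrees. For a cut-edge, the inverse grounded at $p$ is $\Gamma_1\oplus(\Gamma_2+\mathbf 1\mathbf 1^\top/a_e)$. Applying (3) three times gives

$$
c(e)=\frac{W_2}{a_e}-\frac{Q_1+Q_2+W_2^2/a_e}{W}+\frac{Q_1}{W_1}+\frac{Q_2}{W_2},
$$

which is (4). Otherwise, ground at $q$. Column $p$ of $\Gamma$ is $h/(a_e+C)$, so the Sherman–Morrison formula gives $\widehat\Gamma=\Gamma+\nu hh^\top$. Now apply (3) and (2). ∎

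The conductance $C$ is nondecreasing and homogeneous of degree one in the weights. Therefore $\operatorname{cond}C=1$ and $\operatorname{cond}\nu\le3$. Also, $a_{\min}/n\le C\le d_p$. Scaling all the weights does not change $c(e)$.

**Remark 1.** If $e$ is not a cut-edge, [4, Theorem 2] gives $\mu(e)=c(e)\,C/(a_e+C)$. Thus $\mu(e)$ is (5) with $a_e/(a_e+C)^2$ in place of $\nu$. This factor also has condition number at most 3. All our results on such edges hold for $\mu(e)$, with the same proofs.

### 2.2 Rounded arithmetic

We use the standard model [8, 11], with $0<\varepsilon\le1/16$. Each operation $+,-,\times,/$ returns the exact result times $1+\delta$, where $\delta$ is arbitrary subject to $|\delta|\le\varepsilon$. Copying, negation and comparisons are exact.

An *algorithm* receives the exact weights. It may branch, loop, use finitely many real constants, and depend on $G$, $e$ and $\varepsilon$. It must stop for every choice of the rounding errors, and an error bound must hold for every such choice. Our algorithms sum pairwise, so a sum of $k$ nonnegative numbers is correct to within a factor $\exp(O(\varepsilon\log k))$.

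The following elementary adversary argument is in the spirit of [8]. We use it as a tool and claim no novelty for it.

**Lemma 1.** *Let $x$ be a value of the weight vector $a$, and let $0<\gamma\le1/2$. Suppose that no other value of $a$ lies in $I=((1-\gamma)x,(1+\gamma)x)$. For $0<\eta\le\gamma\varepsilon/6$, obtain $a'$ by multiplying the weights equal to $x$ by $1+\eta$. If the output of an algorithm is always $K$-close to $c(e)$ on the positive multiples of $a$ and $a'$, then*

$$
c(e;a')\le K^2(1+\eta)\,c(e;a).
$$

*Proof.* After scaling, $I$ contains the modulus of no constant of the algorithm. Let $\Phi$ be the odd continuous function that fixes the positive numbers outside $I$, sends $x$ to $(1+\eta)x$, and is linear on both halves of $I$. Its slopes lie in $[\theta^{-1},\theta]$, where $\theta=(1-\varepsilon/6)^{-1}$ and $\theta^3\le1+\varepsilon$.

Both $\Phi(s\pm t)$ and $\Phi(s)\pm\Phi(t)$ equal $s\pm t$ times a factor in $[\theta^{-1},\theta]$. Products and quotients involve three such factors. So, for each operation $\circ$, the number $\Phi(s\circ t)$ is an admissible rounding of $\Phi(s)\circ\Phi(t)$. Moreover, $\Phi$ preserves comparisons and constants.

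Take the run on $a$ without rounding errors, with output $y$, and apply $\Phi$ to all its values. This gives an admissible run on $a'$, with output $\Phi(y)\le(1+\eta)y$. Since $y\le Kc(e;a)$ and $c(e;a')\le K\Phi(y)$, the claim follows. ∎

## 3 Accuracy for cut-edges

**Theorem 1.** *For every cut-edge and all weights, $\operatorname{cond}c(e)\le6$, and no smaller constant is valid. The centralities of all the cut-edges can be computed with $O(n^3)$ operations and no subtractions. If $\varepsilon n\log n\le1$, each has relative error $O(\varepsilon n\log n)$.*

*Proof.* Let $a$ and $a'$ be $\theta$-close. The quadratic forms of their Laplacians, and hence of their grounded inverses, agree to within a factor $\theta$. Since $\Gamma_l\ge0$,

$$
Q_l'\le\theta\,d'^{(l)\top}\Gamma_l\,d'^{(l)}\le\theta^3Q_l.
$$

Each term of (4) therefore changes by a factor at most $\theta^6$.

For optimality, take the path $k,p,q$ with three loops, and weights $a_{pq}=1$, $a_{kp}=t^{-3}$, $a_{kk}=a_{qq}=t$, $a_{pp}=t^2$. Uniformly over the weights that are 2-close to these, (4) gives

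$$
c(e)=(1+O(1/t))\,\frac{a_{kk}^2a_{qq}}{a_{pp}^2a_{kp}}.
$$

So a factor 2 in the weights can produce a factor tending to $2^6$ in $c(e)$.

The algorithm is an elimination of Grassmann–Taksar–Heyman type [10]. A *state* consists of a connected graph with weights $b_{ij}$, $i\ne j$, and two vectors $w>0$ and $s\ge0$. The *value* of a cut-edge is (4), with $W=W_1+W_2$ and

$$
W_l=\mathbf 1^\top w^{(l)},\qquad Q_l=\mathbf 1^\top s^{(l)}+w^{(l)\top}\Gamma_lw^{(l)}.
$$

We start from $b=a$, $w=d$, $s=0$, where the value is $c(e)$. As above, $\theta$-close states have $\theta^6$-close values.

To eliminate a vertex $k$, put $\sigma=\sum_{j\ne k}b_{kj}$ and $t_i=b_{ik}/\sigma$, and update

$$
b_{ij}\leftarrow b_{ij}+t_ib_{kj},\qquad w_i\leftarrow w_i+t_iw_k,\qquad s_i\leftarrow s_i+t_i(s_k+w_k^2/\sigma).
$$

Only one of $b_{ij},b_{ji}$ is computed. If $k\notin e$, the neighbours of $k$ lie on its own side, so $e$ remains a cut-edge of the same weight. The new Laplacian is the Schur complement of the old one. By block inversion, $w^{(l)\top}\Gamma_lw^{(l)}$ decreases by $w_k^2/\sigma$ on that side. Since $\sum_it_i=1$, the value of $e$ is unchanged.

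Given a set of $r$ cut-edges, eliminate the vertices that meet none of them, leaving at most $2r$. If $r=1$, evaluate (4) with $(W_1,W_2,Q_1,Q_2)=(w_p,w_q,s_p,s_q)$. Otherwise, recurse on the two halves of the set. The first elimination costs $O(n^3)$, and the rest satisfies $T(r)=T(\lfloor r/2\rfloor)+T(\lceil r/2\rceil)+O(r^3)$. The total is $O(n^3)$.

Each output results from $n-2$ eliminations. Each computed state is $\exp(O(\varepsilon\log n))$-close to the exact successor of the previous computed state. Multiplying the sixth powers of these factors gives the error bound. ∎

The theorem does not hold for a direct evaluation of (1).

**Example 1.** Take the path $k,p,q$ with $a_{pq}=1$, $a_{kp}=t^{-2}$, and a loop $a_{kk}=t^{-1}$. As $t\to\infty$, (4) gives $c(e)\to1$, while (3) gives $\kappa(G)\sim t$. Merely rounding $\kappa(G)$ in (1) can cause a relative error of about $\varepsilon t$.

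## 4 Accuracy for general edges

Fix $e=\{p,q\}$. An ordered pair $(f,g)$ of edges, possibly loops, is *linked* if $G$ has two vertex-disjoint connected subgraphs, one containing $p$ and $f$, the other containing $q$ and $g$. We call $e$ a *Wheatstone edge* if, for some $f$ and $g$, both $(f,g)$ and $(g,f)$ are linked. This property does not depend on the weights, and a cut-edge never has it.

**Theorem 2.** *Let $e$ be an edge, not a loop, of a connected graph $G$.*

1. *If $e$ is not a Wheatstone edge, then $\operatorname{cond}c(e)=O(n^{3/2})$ for all positive weights. If $\varepsilon n^{3/2}\log n\le1$, there is an algorithm with relative error $O(\varepsilon n^{3/2}\log n)$ for all positive weights. The implied constants are absolute.*
2. *If $e$ is a Wheatstone edge, then $\operatorname{cond}c(e)$ is unbounded over the positive weights. For every $\varepsilon$ and every $K\ge1$, no algorithm has an output that is always $K$-close to $c(e)$.*

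*Proof.* By Theorem 1, we may assume that $e$ is not a cut-edge. Let $\mathcal F$ be the set of spanning forests with two trees, $T_p\ni p$ and $T_q\ni q$. The weight of a forest is the product of its edge weights. Let $Z$ be the total weight of $\mathcal F$, and $Z_1$ that of the spanning trees. Choose a member of $\mathcal F$ with probability proportional to its weight. The all-minors matrix-tree theorem [7] gives

$$
h_i=\Pr(i\in T_p),\qquad \mathcal E(h)=Z_1/Z.
$$

Hence $h_i-h_j=\alpha_{ij}-\alpha_{ji}$, where $\alpha_{ij}=\Pr(i\in T_p,\ j\in T_q)$.

*Part 1.* Let $\xi_f$ be the probability that $f$ joins $T_p$ to $T_q$. Adding such an edge produces a spanning tree, and each spanning tree arises at most $n-1$ times. Therefore

$$
\sum_fa_f\xi_f\le(n-1)\mathcal E(h)\le2(n-1)S.
$$

Let $i\ne j$, $f\ni i$ and $g\ni j$. If $\alpha_{ij}>\xi_f+\xi_g$, some forest has all the vertices of $f$ in $T_p$ and all those of $g$ in $T_q$. Then $(f,g)$ is linked. Since $e$ is not a Wheatstone edge, it follows that

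$$
\alpha_{ij}\alpha_{ji}\le\min\{\alpha_{ij},\alpha_{ji}\}\le\xi_f+\xi_g.
$$

Multiply by $a_fa_g$ and sum, using $d_i=\sum_{f\ni i}a_f$:

$$
\sum_{i<j}d_id_j\alpha_{ij}\alpha_{ji}\le W\sum_i\sum_{f\ni i}a_f\xi_f\le4(n-1)WS.
$$

Together with (2), this yields

$$
\frac1W\sum_{i<j}d_id_j(\alpha_{ij}+\alpha_{ji})^2\le16nS.\tag{6}
$$

By (6) and the triangle inequality, relative errors at most $\eta$ in the $\alpha_{ij}$ cause a relative error at most $4\sqrt n\,\eta$ in

$$
\sqrt S=\Big(\frac1W\sum_{i<j}d_id_j(\alpha_{ij}-\alpha_{ji})^2\Big)^{1/2}.
$$

For $\theta$-close weights, the $\alpha_{ij}$ are $\theta^{2n}$-close and the numbers $d_id_j/W$ are $\theta^3$-close. This proves the bound on the condition number.

There are at most $n^n$ forests, so enumeration gives each $\alpha_{ij}$ with relative error $O(\varepsilon n\log n)$. The same holds for $C$, which is the total weight of the spanning trees of $G-e$ divided by $Z$. The difference of two computed numbers is formed with relative error at most $\varepsilon$, and no other subtraction occurs in (2) and (5). The error bound follows.

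*Part 2.* Let $(f,g)$ and $(g,f)$ be linked. Then $f$ and $g$ are disjoint and avoid $p$ and $q$. Fix $i\in f$ and $j\in g$. Give $f$ and $g$ the weight $t$, and let $b$ be the vector of the other weights.

Let $\mathcal F^*\subseteq\mathcal F$ consist of the forests containing those of $f,g$ that are not loops. Give such a forest the sign $+1$ if $i\in T_p$ and $j\in T_q$, the sign $-1$ if $j\in T_p$ and $i\in T_q$, and the sign 0 otherwise. Let $N(b)$ and $Z^*(b)$ be the signed and unsigned sums of their weights at $t=1$.

Both nonzero signs occur. Indeed, take spanning trees of two linking subgraphs, containing $f$ and $g$ unless these are loops, and extend them to a member of $\mathcal F^*$. Distinct forests contribute distinct square-free monomials of the same degree. Any one of them dominates if its variables equal 1 and the others are small. So $N$ takes both signs on positive vectors.

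We next find a zero of $N$ to which Lemma 1 applies. Choose positive $b^+,b^-$ with $N(b^+)>0>N(b^-)$, whose entries are jointly algebraically independent over $\mathbb Q$. Move from one to the other a coordinate at a time. Since $N$ is affine in each variable, we meet a point $b$ and an index $r$ such that

$$
N(b)=0,\qquad \frac{\partial N}{\partial b_r}(b)\ne0,
$$

and the entries of $b$ other than $b_r$ are algebraically independent.

We claim that $b_r\ne b_s$ for all $s\ne r$. Otherwise, by independence, the polynomial $N$ is divisible by $b_r-b_s$, and the quotient involves neither variable. A monomial of the quotient then gives two forests of opposite signs that differ by the exchange of one edge. Their intersection is a spanning forest with three trees. But any two of $p,q,i,j$ are separated by one of the two forests, so the intersection has at least four trees. This proves the claim.

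Thus Lemma 1 applies with $x=b_r$ and a fixed $\gamma$, for all large $t$. Put $\eta=\gamma\varepsilon/6$, and obtain $b'$ by multiplying $b_r$ by $1+\eta$. Then $N(b')\ne0$.

Let $t\to\infty$ with $b$ and $b'$ fixed. The forests outside $\mathcal F^*$ have total probability $O(1/t)$. Hence

$$
h_i-h_j=N/Z^*+O(1/t),\qquad \nabla_fh=O(1/t),\qquad\nabla_gh=O(1/t).
$$

The vertices of $f$ and $g$ have degree $t+O(1)$, and the others have bounded degree. At $b$ we get $S\le\sum_kd_k(h_k-h_i)^2=O(1)$. At $b'$ we get $S\ge t(h_i-h_j)^2/2\to\infty$.

In both cases $C$ is nondecreasing in $t$ and at most $d_p$, so $\nu$ has a positive finite limit. The ratio of the two centralities therefore tends to infinity, although the weights are $(1+\eta)$-close. So the condition number is unbounded, and Lemma 1 excludes every $K$. ∎

The algorithm in Part 1 establishes existence only, as its cost may be exponential.

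**Example 2.** Take the cycle $p,i,q,j$ with the chord $e$, all of unit weight, and loops of weight $t$ at $i$ and $j$. The two loops make $e$ a Wheatstone edge. Here $C=1$ and $S=3/2$, so $c(e)=3/4$ for every $t$. If $a_{pj}$ is changed to $1+\eta$, then $h_j-h_i=\eta/(4+2\eta)$. Now $c(e)\to\infty$ with $t$, however small $\eta>0$ is.

The condition of Theorem 2 can often be read off the block of $e$. Loops are ignored in forming blocks.

**Proposition 2.** *Let $e$ belong to a 2-connected block $H$ of $G$.*

1. *If $H$ is outerplanar with $e$ on its outer cycle, then $e$ is not a Wheatstone edge. The converse holds if every vertex has a loop.*
2. *If two vertices of $H$ are joined by three internally disjoint paths of length at least 3, then $e$ is a Wheatstone edge.*

*Proof.* (1) Write the outer cycle as $p=v_0,\dots,v_k=q$. Given $f$ and $g$, choose a vertex of each, and let $i,j$ be the vertices of $H$ nearest to them. If $(f,g)$ is linked, $H$ contains disjoint paths from $p$ to $i$ and from $q$ to $j$. By planarity, $i$ precedes $j$ on the cycle. So $(g,f)$ is not linked.

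Conversely, suppose that every vertex has a loop and that $e$ is not a Wheatstone edge. Let $p=v_0,\dots,v_k=q$ be a longest cycle through $e$. If it misses a vertex of $H$, some path with an interior vertex $u$ meets the cycle only at its ends $v_r,v_s$, with $r<s$. Maximality gives $s>r+1$. The loops at $u$ and $v_{r+1}$ are then linked in both orders, a contradiction.

So the cycle spans $H$. Two chords $v_rv_{r'}$ and $v_sv_{s'}$ with $r<s<r'<s'$ would link the loops at $v_s$ and $v_{r'}$ in both orders. Hence no two chords cross.

(2) Call the paths $P_1,P_2,P_3$. By Menger's theorem, there are disjoint paths from $p$ and $q$ that meet $P_1\cup P_2\cup P_3$ only at their last vertices $x$ and $y$.

If $x,y$ lie on the same path, say $P_1$, extend the two paths disjointly to the ends of $P_1$. Let $X,Y$ be the interiors of $P_2,P_3$.

Otherwise, we may assume that $x,y$ are interior to $P_1,P_2$. Deleting them from the cycle $P_1\cup P_2$ leaves two arcs with at least four vertices in total, each containing an end of $P_3$. Let $X$ be an arc with at least two vertices, and let $Y$ be the other arc together with the interior of $P_3$.

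In both cases $X$ and $Y$ are disjoint and connected, and each contains an edge. Each is disjoint from, and adjacent to, both paths from $p$ and $q$. So an edge of $X$ and an edge of $Y$ are linked in both orders. ∎

In particular, if every vertex has a loop, Part 1 of Theorem 2 applies to all the edges exactly when $G$ is a cactus. Part 2 of the proposition needs no loops, and applies to every block containing a $3\times4$ grid.

## 5 Accuracy for graphs with moderate weights

We now measure the loss in terms of $\omega$. The first lemma holds in any weighted graph in which each vertex is connected to $\{p,q\}$.

**Lemma 2.** *Given a vector $r$, let $\psi_p=\psi_q=0$ and $(L\psi)_k=r_k$ for $k\ne p,q$. Let $J=\max\{\sum_kr_k^+,\sum_kr_k^-\}$, and let $I_f$ be the open interval between the values of $\psi$ at the ends of $f$. Then*

$$
r^\top\frac{\partial h}{\partial a_f}=-\nabla_f\psi\,\nabla_fh,\qquad a_f|\nabla_f\psi|\le J,
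$$

*and, for every integrable $\chi\ge0$,*

$$
\sum_fa_f|\nabla_f\psi|\int_{I_f}\chi\le J\int_{\mathbb R}\chi.\tag{7}
$$

*Proof.* Let a dot denote $\partial/\partial a_f$. The vector $\dot h$ vanishes at $p,q$, and $L\dot h=-\dot Lh$ elsewhere. So $r^\top\dot h=\psi^\top L\dot h=-\psi^\top\dot Lh$, which is the first formula.

For $t>0$, sum $(L\psi)_k=r_k$ over the vertices with $\psi_k>t$. This gives $\sum_{f:\,t\in I_f}a_f|\nabla_f\psi|\le J$. The case $t<0$ is symmetric. Both inequalities follow. ∎

### 5.1 The condition number

The next proof combines (7) with a discrete Caccioppoli inequality. Related level-set estimates for electrical flows appear in [15].

**Theorem 3.** *If $e$ is not a cut-edge, then $\operatorname{cond}c(e)\le4+2\sqrt{\pi\omega}$. For every large $m$, some unweighted loopless planar graph with $m$ edges and maximum degree 3 has an edge with $\operatorname{cond}c(e)>\sqrt m/13$.*

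*Proof.* Put $\bar h=d^\top h/W$ and $\phi=h-\bar h\mathbf 1$. Apply Lemma 2 with $r=D\phi$, for which

$$
J=\tfrac12\sum_kd_k|\phi_k|\le\tfrac12\sqrt{WS}.
$$

Differentiating (2) gives $\partial S/\partial a_f=\sum_{k\in f}\phi_k^2-2\nabla_f\psi\,\nabla_f\phi$. Hence

$$
\operatorname{cond}c(e)\le4+2Y/S,\qquad Y=\sum_fa_f|\nabla_f\psi|\,|\nabla_f\phi|.
$$

Here and below the sums omit loops. Set $\beta=J/a_{\min}$, so that $|\nabla_f\psi|\le\beta$, and let $X=\sum_fa_f\langle\psi^2\rangle_f(\nabla_f\phi)^2$. Since $L\phi$ is supported on $\{p,q\}$, where $\psi$ vanishes,

$$
0=(\psi^2\phi)^\top L\phi=X+2\sum_fa_f\langle\psi\rangle_f\nabla_f\phi\;\langle\phi\rangle_f\nabla_f\psi.
$$

The Cauchy–Schwarz inequality and $\langle v\rangle_f^2\le\langle v^2\rangle_f$ give

$$
X\le4\sum_fa_f\langle\phi^2\rangle_f(\nabla_f\psi)^2\le2\beta^2S.
$$

Let $u_f=\beta^2+\langle\psi^2\rangle_f$. Since $\mathcal E(\phi)\le2S$, we obtain $\sum_fa_fu_f(\nabla_f\phi)^2\le4\beta^2S$.

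The mean of $t^2$ over a nonempty $I_f$ is at most $\langle\psi^2\rangle_f$. By Jensen's inequality, $1/u_f$ is at most the mean of $1/(\beta^2+t^2)$ over $I_f$. So (7) gives

$$
\sum_fa_f(\nabla_f\psi)^2/u_f\le\pi J/\beta=\pi a_{\min}.
$$

By Cauchy–Schwarz again, $Y^2\le4\pi a_{\min}\beta^2S\le\pi\omega S^2$. This proves the upper bound.

For the lower bound, take a ladder with rails $x_0,\dots,x_k$ and $y_0,\dots,y_k$, and rungs $\{x_l,y_l\}$. Let $p=x_0$ and $q=y_0$. Add a vertex $j$ adjacent to $p$ and $q$. Attach a pendant path of $M$ edges at $j$, and another at $x_k$. Then $m=3k+3+2M$.

Define $\tau_0=1$, $\tau_1=3$ and $\tau_{l+1}=4\tau_l-\tau_{l-1}$, so that $3\le\tau_{l+1}/\tau_l\le4$. The potential is constant on each pendant path, and

$$
h_j=\tfrac12,\qquad h_{x_l}-\tfrac12=\tfrac12-h_{y_l}=\frac{\tau_{k-l}}{2\tau_k}.
$$

With $z=1/(2\tau_k)$, we find $\bar h=\frac12+Mz/m$ and

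$$
S\le\sum_id_i(h_i-\tfrac12)^2\le2Mz^2+\tfrac32\sum_{l\ge0}9^{-l}<2Mz^2+2.
$$

Now set $a_{pj}=1-\eta$ and $a_{qj}=1+\eta$. The potential changes only on $j$ and its pendant path, where it becomes $(1-\eta)/2$. At $\eta=0$ the derivative of $C$ vanishes, while

$$
\frac{dS}{d\eta}=(2\bar h-1)+(2M+2)\frac{Mz}{m}\ge\frac{2M^2z}{m}.
$$

Choose the least $k$ such that $m+k$ is odd and $\tau_k\ge\sqrt m/12$. For large $m$ we have $k=O(\log m)$, $M\sim m/2$, and $\zeta=z\sqrt m\in[3/8,6]$. Hence

$$
\operatorname{cond}c(e)\ge\frac{M^2z/m}{Mz^2+1}=(1-o(1))\frac{\zeta}{2\zeta^2+4}\sqrt m\ge\Big(\frac3{38}-o(1)\Big)\sqrt m.
$$

Since $3/38>1/13$, the proof is complete. ∎

### 5.2 A lower bound for all algorithms

**Theorem 4.** *There is a constant $\gamma_0>0$ with the following property. For every large even $m$, there are a loopless planar graph with $m$ edges and maximum degree 3, and an edge $e$, such that every algorithm for $c(e)$ has worst-case relative error at least $\gamma_0\min\{1,\varepsilon\sqrt m\}$ over the weights with $\max_fa_f\le3\min_fa_f$.*

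*Proof.* Join $p$ to $q$ by $e$, by a path $p,i,q$, and by a path $p,k,j,q$. Attach pendant paths of $M$ edges at $i$ and $j$, so that $m=2M+6$. Give $\{p,k\}$ and $\{k,j\}$ the weight $2s$, with $1\le s\le3/2$, and all other edges the weight 1. Then $h_i=1/2$ and $h_j=s/(1+s)$.

Let $S_0,W_0,\bar h_0$ refer to the graph without the pendant paths. From (2),

$$
S=M(h_j-h_i)^2+S_0+\frac{4MW_0}{4M+W_0}\Big(\frac{h_i+h_j}2-\bar h_0\Big)^2.
$$

The last two terms, their derivatives in $s$, and the derivative of $\log\nu$ are bounded uniformly in $M$. For large $M$ and $M^{-1/2}\le s-1\le3M^{-1/2}$, the first term is $O(1)$. Its derivative is $M(s-1)/(s+1)^3\ge\sqrt M/16$. On this interval, therefore,

$$
\frac{d}{ds}\log c(e)\ge\gamma_1\sqrt M
$$

for an absolute constant $\gamma_1>0$.

Apply Lemma 1 at $s=1+M^{-1/2}$, with $x=2s$, $\gamma=1/2$ and $\eta=\min\{\varepsilon/12,M^{-1/2}\}$. The value $s(1+\eta)$ stays in the interval. If the relative error never exceeds $\delta\le1/2$, we may take $K=1/(1-\delta)$. Then

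$$
4\delta\ge2\log K\ge(\gamma_1\sqrt M-1)\eta,
$$

which gives the claim. ∎

### 5.3 A matching algorithm

To keep errors from accumulating over $n$ eliminations, we use repeated squaring, as in logarithmic reduction [12] and in the solver of Peng and Spielman [14].

**Theorem 5.** *Let $\ell=\log\omega+\log\log(1/\varepsilon)$. Put $\Lambda=\varepsilon\ell^2$ if $e$ is a cut-edge, and $\Lambda=\varepsilon\ell^{5/2}\sqrt\omega$ otherwise. If $\Lambda$ is below a suitable absolute constant, then $c(e)$ can be computed with $O(\ell n^3)$ operations and relative error $O(\Lambda)$.*

*Proof.* For a cut-edge it suffices, by (4) and symmetry, to compute $Q_1$. In this case let $U$ be the side of $p$ without $p$; if $U$ is empty, then $Q_1=0$. For any other edge, let $U=V\setminus\{p,q\}$.

*The iteration.* We store the symmetric matrix $B$ of the weights within $U$, and the vectors $x,y$ of the weights from $U$ to $p,q$. Set $\Delta=\operatorname{diag}(B\mathbf 1+x+y)$, and let $\rho$ be the spectral radius of $\Delta^{-1}B$. One step is

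$$
B'=B\Delta^{-1}B,\qquad x'=(I+B\Delta^{-1})x,\qquad y'=(I+B\Delta^{-1})y.
$$

In exact arithmetic, $\Delta'=\Delta$ and $\rho'=\rho^2$. We recompute $\Delta$ at each step and compute only one triangle of $B'$. The computed data are then $\theta$-close to the exact successor of the stored data, with $\log\theta=O(\varepsilon\log n)$. This also covers the auxiliary quantities introduced below. We may assume $\theta^2\le6/5$.

We have

$$
\rho=\max_{v\ge0,\,v\neq0}\frac{v^\top Bv}{v^\top\Delta v},\qquad
1-\rho=\min_{v\ne0}\frac{\sum_{i<j}b_{ij}(v_i-v_j)^2+\sum_i(x_i+y_i)v_i^2}{v^\top\Delta v}.
$$

So $\theta$-close data have $\theta^2$-close values of both $\rho$ and $1-\rho$. If $\tilde\rho$ belongs to any data that are $\theta$-close to the exact successor, then

$$
1-\tilde\rho\ge\tfrac54(1-\rho)\quad\text{for }\rho\ge\tfrac12,\qquad
\tfrac65\tilde\rho\le(\tfrac65\rho)^2\quad\text{for }\rho\le\tfrac12.
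$$

In particular, $\tilde\rho\le\rho$.

If $v$ vanishes outside $U$, summing along a path gives $v_i^2\le n\mathcal E(v)/a_{\min}$. Hence, initially, $1-\rho\ge1/(n\omega)\ge\omega^{-2}$. After $k=O(\ell)$ steps we reach $\rho\le\varepsilon/\omega^2$. The number $k$ can be fixed in advance from a computed estimate of $\omega$. By hypothesis $\theta^k\le2$, so $\Delta$ stays 2-close to the original degrees.

*Cut-edges.* Start also from $w=d|_U$ and $z=0$, and update

$$
w'=(I+B\Delta^{-1})w,\qquad z'=2z+w^\top\Delta^{-1}w.
$$

We use the following identity from [14], which is the matrix form of $2/(1-t)=1+(1+t)^2/(1-t^2)$:

$$
2(\Delta-B)^{-1}=\Delta^{-1}+(I+\Delta^{-1}B)(\Delta-B')^{-1}(I+B\Delta^{-1}).
$$

It shows that $z+w^\top(\Delta-B)^{-1}w$, initially $Q_1$, doubles at each exact step. As in Theorem 1, rounding changes this quantity by a factor at most $\theta^3$ per step. At the end, $2^{-k}(z+w^\top\Delta^{-1}w)$ approximates $Q_1$ with relative error $O(k\log\theta+\rho)=O(\varepsilon\ell^2)$.

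*Other edges.* Start from $z=0$, and update $z'=2z+y^\top\Delta^{-1}x$. Regard $z$ as the weight between $p$ and $q$, so that the data describe a weighted graph, initially $G-e$.

Since $\Delta-B'=(I+B\Delta^{-1})(\Delta-B)$, an exact step preserves the potential $h=(\Delta-B)^{-1}x$ on $U$. Since $x+Bh=\Delta h$, it doubles the effective conductance $z+y^\top h$. Rounding changes this conductance by a factor at most $\theta$ per step.

To bound the effect of rounding on $h_i$, consider any graph between an exact successor and its computed version. Apply Lemma 2 in this graph, with $r$ the $i$th unit vector. Then $J=1$ and

$$
0\le\psi\le\|(\Delta-B)^{-1}\|_2\le2\omega^2/a_{\min}.
$$

For $j\in U$, the equation $(Lh)_j=0$ gives $\sum_la_{jl}(h_j-h_l)^2=(L(h-h^2))_j$. The vector $h-h^2$ vanishes at $p$ and $q$. So, summing over the edges that meet $U$,

$$
\sum_fa_f\langle\psi\rangle_f(\nabla_fh)^2=\tfrac12\psi^\top L(h-h^2)=\tfrac12(h_i-h_i^2)\le\tfrac18.
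$$

Over the same edges, $\sum_fa_f(\nabla_fh)^2\le\operatorname{trace}\Delta\le2W$. Put $u_f=1/(2W)+\langle\psi\rangle_f$. Jensen's inequality and (7) give

$$
\sum_f\frac{a_f(\nabla_f\psi)^2}{u_f}\le\int_0^{2\omega^2/a_{\min}}\frac{dt}{1/(2W)+t}=\log(1+4\omega^3).
$$

By Cauchy–Schwarz,

$$
\sum_f\left|\frac{\partial h_i}{\partial\log a_f}\right|\le\Big(\tfrac98\log(1+4\omega^3)\Big)^{1/2}.
$$

Integrate this along the segment joining the logarithms of the exact and the computed weights. Each step changes $h$ by $O(\sqrt\ell\log\theta)$ in the maximum norm. So the potential $h^{(k)}$ of the final data differs from the original one by $O(\varepsilon\ell^{5/2})$.

At the end, set $\tilde h=\Delta^{-1}x$ on $U$, with $\tilde h_p=1$ and $\tilde h_q=0$. The vector $v=h^{(k)}-\tilde h=\Delta^{-1}Bh^{(k)}$ satisfies $v^\top\Delta v\le2W\rho^2$. Therefore

$$
\|v\|_\infty\le2\rho\sqrt\omega\le2\varepsilon,\qquad |y^\top v|\le2W\rho\le2\varepsilon a_{\min}/\omega\le2\varepsilon C.
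$$

Thus $2^{-k}(z+y^\top\tilde h)$ gives $C$, and hence $\nu$, with relative error $O(\varepsilon\ell^2)$.

Finally, $\sqrt{S(\cdot)}$ is a seminorm bounded by $\sqrt W\|\cdot\|_\infty$, and $S\ge\mathcal E(h)/2\ge a_{\min}/2$. So $S(\tilde h)$ approximates $S$ with relative error $O(\varepsilon\ell^{5/2}\sqrt\omega)$. Evaluating it by the last expression in (2) adds a relative error $O(\varepsilon\log n)$. Formula (5) completes the proof. ∎

For weights within a factor 3 of each other, $\omega\le6m$. So Theorem 5, within its range, matches Theorem 4 up to the factor $\ell^{5/2}$.

## 6 Conclusions

The gain in stability observed in [3] can be strengthened to a guarantee for all cut-edges and all positive weights. In the standard model, such a guarantee extends to exactly those edges that are not Wheatstone edges. For weights within a factor 3 of each other, the worst-case loss is about $\frac12\log_{10}m$ decimal digits, up to lower-order terms. The same limits apply to the measure of [4].

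The lower bounds on algorithms concern the model of Section 2.2. They do not exclude fused operations, or techniques that simulate higher precision through the bit representation. The results on condition numbers do not depend on the model, and apply whenever the weights themselves are rounded or measured.
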